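# THE LIMITING CYCLE LAW AND POSTERIOR PERFORMANCE OF BAYESIAN COMPETITORS IN TWO-BY-TWO GAMES

Claude

*Autonomous unpublished manuscript*

We study two Bayesian competitors with beta priors who repeatedly play a two-by-two game with cyclic best responses. Eliashberg found the number of plays of each strategy pair during the first $t$ cycles for a family of such games with integer parameters. We find the leading term of these counts, and of each player's regret, for all but countably many equilibria $(p,q)$. The exceptions are the pairs that are both rational, or both irrational and in one quadratic field. The limit holds in probability whenever the initial beliefs have a density, and it does not depend on that density. For a residual set of equilibria it holds for every prior. For rational equilibria we show that the counts are quadratic polynomials plus periodic terms, with a leading coefficient that can depend on the priors.

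(GAMES—NONCOOPERATIVE; FICTITIOUS PLAY; DECISION ANALYSIS—SEQUENTIAL)

## 1. Introduction

A firm may choose well in every period and still be unable to say what its choices will add up to. The question is especially pressing when its rival is learning too. If each side keeps finding it profitable to answer the other's latest strategy, the industry moves through cycles of attack and defense. An observer will want to know how fast these cycles lengthen and what they cost.

Eliashberg [6] posed this problem for Bayesian players in two-by-two games. His central result, Proposition 5, concerns the games with cyclic best responses, which he calls Class (iii). It gives quadratic formulas for the number of plays of each strategy pair during the first $t$ cycles. It requires one equilibrium probability to be $1/2$ and the other to be $K/(K+1)$ with $K$ an integer. The priors must satisfy integrality conditions as well.

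The process is fictitious play [3] with initial weights. Its convergence goes back to Robinson [14] for zero-sum games and to Miyasawa [11] for two-by-two games. Later work has concentrated on the exponent of convergence. Shapiro's bound [16] gives a duality gap $O(m^{-1/2})$ after $m$ plays of a two-by-two zero-sum game. Abernethy, Lai and Wibisono [1] obtained this rate for positive diagonal matrices with lexicographic tie-breaking, with a matching lower bound for identity matrices. Lazarsfeld et al. [10] obtained it for symmetric play in generalized rock-paper-scissors games. Larger games can be slower [2], [4]. As far as we know, exact leading constants have been found only for special games whose play can be written out, as in [2] and [6].

This paper determines the leading constant for every Class (iii) game whose equilibrium $(p,q)$ lies outside an explicit countable set. If the initial beliefs have a density, the number of plays of $(\alpha_2,\beta_2)$ in $t$ cycles is asymptotic in probability to $t^2/(2pq)$. Similar formulas hold for the other pairs and for both regrets. For a residual set of equilibria, no randomness in the priors is needed. We also extend the form of Eliashberg's formulas to all rational equilibria and all priors. His coefficient turns out to be a feature of rational games: in his own games, irrational payoff ratios arbitrarily close to $K$ lead to a different one.

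Several ingredients come from elsewhere. The nondecreasing function $H$ used below is the unnormalized duality gap of [1]; see [17] for the Hamiltonian viewpoint. Lifting a piecewise translation of the plane to a torus is a device familiar from Schwartz's work [15]. Lemma 1 is in the spirit of OpenAI's ergodicity theorem for irrational triangular billiards [13], which rests on transverse regularity of invariant functions (see the account in [5]). We claim no priority for that strategy. Our proof, which uses no result of [13], is a positive commutator argument in the sense of Mourre [12], related to velocity averaging [8]. The passage to a residual set follows the pattern of [9] and uses a Fourier argument of the kind in [7].

§2 describes the model. §3 states and proves the results. §4 gives examples, two of them based on games in [6], and §5 summarizes and lists what remains open.

## 2. The Competitive Situation and the Learning Model

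Player I chooses $\alpha_1$ or $\alpha_2$, and Player II simultaneously chooses $\beta_1$ or $\beta_2$. The states $\sigma_1,\dots,\sigma_4$ are $(\alpha_1,\beta_1)$, $(\alpha_1,\beta_2)$, $(\alpha_2,\beta_1)$, $(\alpha_2,\beta_2)$, with returns $R^{\rm I}$ and $R^{\rm II}$. As in [6], put

$$S=R^{\rm I}(\sigma_4)-R^{\rm I}(\sigma_2),\qquad T=R^{\rm I}(\sigma_3)-R^{\rm I}(\sigma_1),$$
$$U=R^{\rm II}(\sigma_4)-R^{\rm II}(\sigma_3),\qquad V=R^{\rm II}(\sigma_2)-R^{\rm II}(\sigma_1).$$

Throughout, the game is in Class (iii): $S,V>0$ and $T,U<0$. The equilibrium probabilities of $\alpha_1$ and $\beta_1$ are then $p=-U/(V-U)$ and $q=S/(S-T)$. Write $\bar p=1-p$, $\bar q=1-q$ and $K=q/\bar q$.

Each player has a beta distribution for the probability of the opponent's first action and updates it by Bayes' rule. He takes his own first action exactly when its expected return is strictly larger. The *weight* of a beta distribution is the sum of its two shape parameters. After $m$ plays, let

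$$x_m=(\text{I's weight})(\text{I's mean}-q),\qquad y_m=(\text{II's weight})(p-\text{II's mean}).$$

Player I takes $\alpha_1$ when $x_m>0$, and Player II takes $\beta_1$ when $y_m>0$. Hence $(x_{m+1},y_{m+1})=\Phi(x_m,y_m)$, where

$$\Phi(x,y)=\big(x+\mathbf 1[y>0]-q,\ \ y+p-\mathbf 1[x>0]\big).$$

Every initial point $(x_0,y_0)$ arises from some pair of priors.

A *run* is a maximal block of plays in one state. Runs follow the order $\sigma_4,\sigma_3,\sigma_1,\sigma_2$, and we call these types $r=0,1,2,3$. We number the runs consecutively, giving the opening run the number of its type. Cycle $t$ consists of runs $4t-4,\dots,4t-1$. Let $d_n$ be the length of run $n$, and let $c_r(t)$ be the number of plays of type $r$ in the first $t$ cycles. Thus $c_0,c_1,c_2,c_3$ are the counts $i_t',j_t',k_t',l_t'$ of [6].

With subscripts taken modulo 4, set

$$(a_0,a_1,a_2,a_3)=(q,p,\bar q,\bar p),\qquad A_r=a_ra_{r+1},\qquad \omega_r=1/A_r,\qquad \Pi=p\bar pq\bar q.$$

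Then $a_r+a_{r+2}=1$, $\sum_r\omega_r=1/\Pi$ and $A^*:=\max_rA_r\ge1/4$.

Every run $n$ after the opening one begins just after a coordinate has crossed zero. Its *overshoot* $v_n$ is the absolute value of that coordinate at the start of the run. The ratio $u_n=v_n/a_n$ lies in $I_n$, where $I_0=I_3=[0,1)$ and $I_1=I_2=(0,1]$. The players' accumulated overshoots are

$$W^{\rm I}_t=\sum_{s=1}^t(v_{4s}+v_{4s+2}),\qquad W^{\rm II}_t=\sum_{s=1}^t(v_{4s+1}+v_{4s+3}).$$

A player's *regret* $\mathrm{Reg}_m$ is the total return of his best fixed action against the opponent's first $m$ choices, minus his actual total return. Finally, put

$$H(x,y)=\max(\bar px,-px)+\max(\bar qy,-qy).$$

## 3. Analysis of Cycles and Posterior Performance

We begin with facts that need no assumption on the game or the priors. Constants in $O(\cdot)$ may depend on both.

**PROPOSITION 1.** *$H$ has a constant value $H_n$ during run $n$. For $n\ge4$ and $s\ge1$,*

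$$H_n=A_n(d_n+u_n-u_{n+1}),\qquad H_{n+1}=H_n+v_{n+1},\tag{3.1}$$

$$d_{n+4}\ge d_n+1,\qquad A^*(s-3)\le H_{n+4s}-H_n\le2s.\tag{3.2}$$

*Consequently*

$$c_r(t)=\omega_r\sum_{s=1}^{t-1}H_{4s}+O(t),\tag{3.3}$$

*and all limit points of $2A_rc_r(t)/t^2$ lie in $[A^*,2]$.*

PROOF. During run $n$, one coordinate grows in absolute value by $a_n$ per play, and the other shrinks by $a_{n+1}$ per play. In that quadrant

$$H=a_{n+1}|\text{growing}|+a_n|\text{shrinking}|,$$

so $H$ is constant. When the shrinking coordinate passes zero by $v_{n+1}$, the value of $H$ rises by $(a_n+a_{n+2})v_{n+1}=v_{n+1}$. At the start of the run the two absolute values are $v_n$ and $a_{n+1}d_n-v_{n+1}$. This proves (3.1).

The growing coordinate of run $n$ is the shrinking coordinate of run $n+1$. Therefore

$$a_{n+2}d_{n+1}-a_nd_n=v_n+v_{n+2}.$$

The right side is positive, because one of $I_n$ and $I_{n+2}$ excludes zero. Multiplying by $a_{n+1}$ shows that $A_nd_n$ increases strictly, so $d_{n+4}\ge d_n+1$.

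By (3.1), $|H_n-A_nd_n|\le A_n$. Choose $n'\in[n,n+3]$ with $A_{n'}=A^*$. Then

$$H_{n+4s}-H_n\ge H_{n'+4(s-1)}-H_{n'}\ge A^*(s-3).$$

The upper bound holds because $v_n\le a_n$ and $\sum_r a_r=2$. Summing $d_n=\omega_nH_n+O(1)$ gives (3.3) and the last assertion. ∎

Example 3 shows that the constants $A^*$ and $2$ cannot be improved in general. Averaging over priors, however, removes the uncertainty entirely. Let

$$Q=(-q,\bar q]\times(-\bar p,p].$$

Apart from its boundary, this unit square is the set of initial points given by priors of weight one.

**PROPOSITION 2.** *The sets $\Phi^m(Q)$, $m\ge0$, partition the plane. If both priors have weight one and independent, uniformly distributed means, then for every measurable $f\ge0$,*

$$E\sum_{m\ge0}f(x_m,y_m)=\iint_{\mathbb R^2}f.\tag{3.4}$$

*In particular, the expected number of type $r$ plays with $H\le h$ is exactly $h^2/(2A_r)$ for every $h\ge0$.*

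PROOF. The map $\Phi$ translates the four quadrants onto

$$\{x\le-q,\ y\le p\},\quad\{x\le\bar q,\ y>p\},\quad\{x>\bar q,\ y>-\bar p\},\quad\{x>-q,\ y\le-\bar p\}.$$

These sets partition $\mathbb R^2\setminus Q$. So $\Phi$ is injective and preserves area, and the points without a predecessor are exactly those of $Q$.

An infinite backward orbit would contain infinitely many complete runs. By (3.2), their lengths would decrease indefinitely along each type, which is impossible. Every point therefore comes from a unique point of $Q$ in a unique number of steps. This gives the partition and (3.4). The part of quadrant $r$ with $H\le h$ is a right triangle with legs $h/a_r$ and $h/a_{r+1}$. ∎

An average need not describe individual histories, since different priors might produce different rates of growth. In rational games this does occur.

**PROPOSITION 3.** *Let $p$ and $q$ be rational, with least common denominator $D$. For all priors there are a rational $g\in[A^*,2]$, constants $b_r$ and periodic sequences $\pi_r$ such that*

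$$c_r(t)=\frac{g\,t^2}{2A_r}+b_rt+\pi_r(t),\qquad t\ge1.\tag{3.5}$$

*Each coset of the lattice $\mathbb Z^2+\mathbb Z(-q,p)$ consists of exactly $D$ orbits starting in $Q$, and their rates satisfy $\sum1/g=D$. Conversely, if for some priors all four counts are quadratic polynomials plus periodic sequences, then $p$ and $q$ are rational.*

PROOF. Write $\omega=(\omega_0,\dots,\omega_3)$ and $z_n=(H_n\omega\bmod\mathbb Z^4,\ u_n)$. The orbit stays in $(x_0,y_0)+D^{-1}\mathbb Z^2$, so $z_n$ takes finitely many values. By (3.1),

$$u_{n+1}\equiv u_n-\omega_nH_n\pmod1,\qquad H_{n+1}=H_n+a_{n+1}u_{n+1}.$$

Given the type of $n$, each of $z_n$ and $z_{n+1}$ thus determines the other. Hence $(z_n)_{n\ge4}$ is periodic. Let $g$ be the mean of $v_{4s}+\dots+v_{4s+3}$ over a period. By (3.1), $d_{4s+r}-gs/A_r$ is periodic for $s\ge1$. Summation gives (3.5), and $g$ is rational because the $d_n$ are integers.

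A coset has density $D$ and meets $Q$ in $D$ points. By Proposition 2 it is the disjoint union of their orbits. It has $Dh^2/(2\Pi)+O(h)$ points with $H\le h$, while an orbit of rate $g$ has $h^2/(2g\Pi)+O(h)$ such points. Comparing the two counts gives $\sum1/g=D$.

For the converse, the leading coefficients are positive by Proposition 1, and they are rational because the counts are integers. By (3.3), their ratios include $q/\bar q$ and $p/\bar p$. ∎

Proposition 5 of [6] is an instance of (3.5), with $p=1/2$, period two and $g=K/(K+1)$. We now come to the main result, which shows that the dependence on the priors typically disappears. A set is *residual* if it contains a countable intersection of dense open sets.

**PROPOSITION 4 (Main result).** *The limits*

$$W^{\rm I}_t/t\to\tfrac12,\qquad W^{\rm II}_t/t\to\tfrac12\tag{3.6}$$

*hold in each of the following senses.*

*(a) Suppose that exactly one of $p,q$ is rational, or that both are irrational and do not lie in a common quadratic field. Then (3.6) holds in probability under every absolutely continuous distribution of $(x_0,y_0)$.*

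*(b) There is a residual set of pairs $(p,q)\in(0,1)^2$ for which (3.6) holds for every $(x_0,y_0)$.*

**COROLLARY 4.1.** *In each case of Proposition 4, and in the same sense,*

$$i_t'\sim\frac{t^2}{2pq},\qquad j_t'\sim\frac{t^2}{2p\bar q},\qquad k_t'\sim\frac{t^2}{2\bar p\bar q},\qquad l_t'\sim\frac{t^2}{2\bar pq},$$

$$\mathrm{Reg}^{\rm I}_m\sim(S-T)\sqrt{\Pi m/2},\qquad \mathrm{Reg}^{\rm II}_m\sim(V-U)\sqrt{\Pi m/2}.$$

*If the game is zero-sum, the duality gap of the empirical strategies is asymptotic to $(S-T)\sqrt{2\Pi/m}$.*

PROOF OF THE COROLLARY. Each $W_t$ is monotone, so (3.6) gives $\max_{s\le t}|W_s-s/2|=o(t)$ in the same sense. Since $H_{4t}=W_t^{\rm I}+W_t^{\rm II}+O(1)$, the four counts follow from (3.3). Their sum is asymptotic to $t^2/(2\Pi)$, so play $m$ belongs to a cycle $t\sim\sqrt{2\Pi m}$.

The realized advantage of $\alpha_1$ over $\alpha_2$ in play $s+1$ is $(S-T)(x_{s+1}-x_s)$. Thus

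$$\frac{\mathrm{Reg}^{\rm I}_m}{S-T}=(x_m-x_0)^+-\sum_{s<m}\mathbf 1[x_s>0](x_{s+1}-x_s).$$

The quantity $x_{s+1}^+-x_s^+-\mathbf 1[x_s>0](x_{s+1}-x_s)$ equals $|x_{s+1}|$ when Player I switches, and zero otherwise. The right side is therefore $W_t^{\rm I}+O(1)$. Player II is treated in the same way. In a zero-sum game, $V-U=S-T$ and the gap is the sum of the regrets divided by $m$. ∎

To prove Proposition 4 we place the recursion (3.1) on a torus. Let $\mathbb T=\mathbb R/\mathbb Z$. Let $G\subset\mathbb T^4$ be a subtorus whose tangent space $\mathfrak g$ contains $\omega$, and give $\Omega=G\times\mathbb T$ its Haar probability measure. Write $\theta(r)$ for coordinate $r$ of $\theta\in G$, and define

$$\Psi_r(\theta,u)=(\theta+a_{r+1}u'\omega,\ u'),\qquad u'\in I_{r+1},\quad u'\equiv u-\theta(r)\pmod 1.$$

Each $\Psi_r$ is a composition of two shears, hence a measure-preserving bijection. It is discontinuous only where $u'\equiv0$. By (3.1), the points $z_n=(H_n\omega,u_n)$ satisfy $z_{n+1}=\Psi_nz_n$. An *invariant family* is a quadruple of bounded measurable real functions $F_r$ on $\Omega$ with $F_{r+1}\circ\Psi_r=F_r$ almost everywhere.

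For a nonzero $w=(w_0,w_1)\in\mathbb R^2$, put $w_{r+2}=-w_r$ and

$$e_r=w_r/a_r,\qquad k_r=A_r(e_r-e_{r+1}),\qquad \zeta(w)=\big(\omega_r(e_r+e_{r+1})\big)_{r=0}^3,$$
$$\xi_r=(k_r\omega,\ e_r),\qquad \eta_r=(\zeta(w)-e_r\omega,\ 0).$$

The vector $\xi_r$ describes a displacement of the beliefs, and $\zeta(w)$ describes the effect on $\omega$ of a change in $(p,q)$. Let $B_r$ be the linear part of $\Psi_r$, acting on $\mathbb R^5$. From $k_r=a_{r+1}w_r-a_rw_{r+1}$ we get $k_{r+1}=k_r+w_{r+1}$. Also $\eta_r+\omega_r\xi_r=(\zeta(w)-e_{r+1}\omega,\ \omega_re_r)$, and this displacement leaves $u'$ unchanged. It follows that

$$B_r\xi_r=\xi_{r+1},\qquad B_r(\eta_r+\omega_r\xi_r)=\eta_{r+1}.\tag{3.7}$$

**LEMMA 1.** *If $\zeta(w)\in\mathfrak g$, then each member $F_r$ of an invariant family is invariant under all translations along $\xi_r$.*

PROOF. Assume $|F_r|\le1$. Norms are those of $L^2(\Omega)$, and $\partial_r$ is the $L^2$ derivative along $\xi_r$. The hypothesis makes $\eta_r$ tangent to $\Omega$.

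For $z\in\Omega$ regarded as a point at stage $r$, let $(z_n)_{n\in\mathbb Z}$ be its orbit with $z_r=z$, and let $u_n$ be the last coordinate of $z_n$. Put $\rho_n=\operatorname{dist}(u_n,\mathbb Z)/|e_n|$, with $\rho_n=\infty$ if $e_n=0$. By (3.7),

$$\Psi_r\big(z+s(\eta_r+\omega_r\xi_r)\big)=\Psi_rz+s\eta_{r+1}\quad\text{for all }s,\tag{3.8}$$
$$\Psi_r(z+s\xi_r)=\Psi_rz+s\xi_{r+1}\quad\text{for }|s|<\rho_{r+1}.\tag{3.9}$$

The last coordinates of the two sides of (3.9) agree for all $s$.

*Step 1: An inequality.* Suppose that $f_r$ and $g_r:=f_{r+1}\circ\Psi_r$ lie in the domain of $\partial_r$ and satisfy

$$\partial_rg_r=(\partial_{r+1}f_{r+1})\circ\Psi_r.\tag{3.10}$$

For a character $\chi$ of $\Omega$, define the real numbers $\mu=\mu_r(\chi)$ and $\nu=\nu_r(\chi)$ by $\chi(s\xi_r)=e^{is\mu}$ and $\chi(s\eta_r)=e^{is\nu}$. Set

$$\mathcal E_r(f,c)=\sum_\chi|\hat f(\chi)|^2\,\mu\arctan(\nu+c\mu)=\langle-i\partial_rf,\ \Theta_{r,c}f\rangle.$$

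Here $\Theta_{r,c}$ is the arctangent of the self-adjoint generator of translations along $\eta_r+c\xi_r$. By (3.8), composition with $\Psi_r$ is a unitary operator that intertwines $\Theta_{r+1,0}$ with $\Theta_{r,\omega_r}$. Together with (3.10), this gives

$$\mathcal E_{r+1}(f_{r+1},0)=\mathcal E_r(g_r,\omega_r).$$

By the Cauchy–Schwarz inequality,

$$|\mathcal E_r(f_r,\omega_r)-\mathcal E_r(g_r,\omega_r)|\le\tfrac\pi2\|f_r-g_r\|\big(\|\partial_rf_r\|+\|\partial_rg_r\|\big).$$

Summing over the four stages yields

$$\sum_{r,\chi}|\hat f_r(\chi)|^2\,\mu\big[\arctan(\nu+\omega_r\mu)-\arctan\nu\big]\le\pi\max_r\|\partial_rf_r\|\sum_r\|f_r-g_r\|.\tag{3.11}$$

Since $\omega_r>0$, the factor multiplying $|\hat f_r(\chi)|^2$ is positive whenever $\mu\ne0$, and zero otherwise. It therefore suffices to find admissible $f_r\to F_r$ for which the right side tends to zero. Then $\hat F_r(\chi)=0$ whenever $\mu\neq 0$, which is the assertion.

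*Step 2: A cutoff.* Let $0<\delta<1/4$ and $0<\varepsilon\le\delta^2/2$. Constants $C$ will not depend on these numbers. Define

$$\Delta_r(z)=\min_{n\in\mathbb Z}\max\big(\rho_n/\varepsilon,\ \varepsilon|n-r|\big).$$

This function has three properties:

1. $|\Delta_{r+1}\circ\Psi_r-\Delta_r|\le\varepsilon$.
2. $|\Delta_r(z+s\xi_r)-\Delta_r(z)|\le2|s|/\varepsilon$.
3. For $\lambda\ge\varepsilon$, the set $\{\Delta_r\le\lambda\}$ has measure at most $C\lambda^2$.

The first is immediate. For the third, at most $3\lambda/\varepsilon$ indices $n$ matter, and each event $\rho_n\le\varepsilon\lambda$ has probability at most $C\varepsilon\lambda$.

For the second, let $n$ attain the minimum at $z$. If $\rho_j>|s|$ for all $j$ from $r$ to $n$, then (3.9) shows that the translation changes $\rho_n$ by at most $|s|$. Otherwise, take the index $j$ in that range nearest to $r$ with $\rho_j\le|s|$. The translation changes $u_j$ by $se_j$, so the new value of $\rho_j$ is at most $2|s|$. In both cases $\Delta_r(z+s\xi_r)\le\Delta_r(z)+2|s|/\varepsilon$, and the reverse inequality follows by symmetry.

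Put $\ell=\log(1/\delta)$. Let $\psi(\lambda)$ equal $0$ for $\lambda\le\delta^2$, equal $\ell^{-1}\log(\lambda/\delta^2)$ on $[\delta^2,\delta]$, and equal $1$ for $\lambda\ge\delta$. If $|\lambda'-\lambda|\le\varepsilon$, then

$$|\psi(\lambda')-\psi(\lambda)|\le\gamma(\lambda)|\lambda'-\lambda|,\qquad\text{where }\gamma(\lambda)=\frac{2}{\ell\lambda}\mathbf 1[\delta^2/2\le\lambda\le2\delta].$$

The support of $\gamma$ is covered by $O(\ell)$ dyadic intervals. By property 3, each contributes at most $C/\ell^2$ to $\|\gamma\circ\Delta_r\|^2$. Properties 1 and 2 now show that $\kappa_r=\psi\circ\Delta_r$ satisfies

$$\|\kappa_{r+1}\circ\Psi_r-\kappa_r\|\le C\varepsilon/\sqrt\ell,\qquad\|\partial_r\kappa_r\|\le C/(\varepsilon\sqrt\ell).\tag{3.12}$$

*Step 3: The approximation.* With $\tau=\varepsilon\delta^2/4$, let

$$\tilde F_r=\frac1{2\tau}\int_{-\tau}^\tau F_r(\cdot+s\xi_r)\,ds,\qquad f_r=\kappa_r\tilde F_r.$$

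Translation is continuous in $L^2$. So, as $\varepsilon\to0$ with $\delta$ fixed, we have $\tilde F_r\to F_r$ and

$$\|\partial_r\tilde F_r\|=\|F_r(\cdot+\tau\xi_r)-F_r(\cdot-\tau\xi_r)\|/(2\tau)=o(1/\varepsilon).$$

The function $f_{r+1}$ vanishes wherever $\rho_{r+1}\le\varepsilon\delta^2$. Hence, for $|s|\le\tau$,

$$g_r(z+s\xi_r)=f_{r+1}(\Psi_rz+s\xi_{r+1}),$$

because either (3.9) applies or both sides vanish. This proves (3.10).

Where $\kappa_{r+1}\circ\Psi_r\ne0$, we have $\rho_{r+1}>\tau$. There (3.9) and invariance give $\tilde F_{r+1}\circ\Psi_r=\tilde F_r$ almost everywhere. Consequently

$$g_r-f_r=(\kappa_{r+1}\circ\Psi_r-\kappa_r)\tilde F_r.$$

By (3.12), the right side of (3.11) is at most $C/\ell+o(1)$. By property 3, $\|f_r-F_r\|\le C\delta+o(1)$. Let $\varepsilon\to0$ and then $\delta\to0$. ∎

The next lemma turns this invariance into a statement about mean overshoots.

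**LEMMA 2.** *Suppose either that $G=\mathbb T^4$ and $(p,q)$ is arbitrary, or that $G$ is the closure of $\mathbb R\omega$ and $(p,q)$ is as in Proposition 4(a). Then every invariant family satisfies*

$$\int_\Omega(a_rF_r+a_{r+2}F_{r+2})\,(u-\tfrac12)=0,\qquad r=0,1,\tag{3.13}$$

*where $u$ is represented in the unit interval.*

PROOF. If Lemma 1 applies and $e_r\ne0$, then averaging along $\xi_r$ gives $\int F_r(u-\frac12)=0$. So (3.13) holds whenever some $w$ with $w_0w_1\ne0$ has $\zeta(w)\in\mathfrak g$. This settles the case $G=\mathbb T^4$.

Now let $G$ be the closure of $\mathbb R\omega$, so that $\mathfrak g$ is the smallest rational subspace containing $\omega$. Put $\omega'=(1/p,0,0,1/\bar p)$ and $\omega''=(0,1/p,1/\bar p,0)$. Then

$$\omega=q^{-1}\omega'+\bar q^{-1}\omega'',\qquad\zeta(1,0)=q^{-2}\omega'-\bar q^{-2}\omega''.\tag{3.14}$$

Shifting all indices by one interchanges the roles of the players, up to null sets.

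*Both probabilities irrational.* The dimension of $\mathfrak g$ is that of the rational span of $1,p,q,pq$. If this were two, we would have $p\in\mathbb Q+\mathbb Qq$ and then $q^2\in\mathbb Q+\mathbb Qq$, contrary to hypothesis. So $\mathfrak g$ has codimension at most one. Since $\zeta$ is linear, some $w\ne0$ has $\zeta(w)\in\mathfrak g$.

If $w_0w_1\ne0$, we are done. If $w_1=0$, then (3.14) shows that $\mathfrak g$ contains $\omega'$ and $\omega''$. As $p/\bar p$ is irrational, no nonzero rational linear form vanishes on both, so $G=\mathbb T^4$. The case $w_0=0$ is symmetric.

*One probability rational.* By symmetry, let $q$ be irrational and $p=b/(b+c)$, with $b$ and $c$ coprime positive integers. By (3.14), $\mathfrak g$ is spanned by $\omega'$ and $\omega''$. Lemma 1 thus applies with $w=(1,0)$, and (3.13) follows for $r=0$.

For this $w$ we have $\xi_1=(p\omega,0)$ and $\xi_3=(-\bar p\omega,0)$. Since $\mathbb R\omega$ is dense in $G$, the functions $F_1$ and $F_3$ depend only on $u$.

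Under Haar measure, $(\theta(1),\theta(2))=(c\varphi,b\varphi)$ with $\varphi$ uniform on $\mathbb T$. A point $(\theta,u)$ at stage 2 has $u_3\equiv u-b\varphi$ and $u_1\equiv c\varphi-cu/b$. Invariance, with $s=\varphi-u/b$, gives $F_3(-bs)=F_1(cs)$ for almost every real $s$. This function of $s$ has periods $1/b$ and $1/c$, and hence period $1/(bc)$. So there is a function $f$ of period one with $F_1(u)=f(bu)$ and $F_3(u)=f(-cu)$.

Let $J=\int_0^1f(u)(u-\frac12)\,du$. The identity $\sum_{j=0}^{b-1}\big(\frac{u+j}b-\frac12\big)=u-\frac12$ gives $\int F_1(u-\frac12)=J/b$. Likewise $\int F_3(u-\frac12)=-J/c$. Since $p/b=\bar p/c$, (3.13) holds for $r=1$. ∎

An actual history lies in a null subset of $\Omega$, so the ergodic theorem does not apply to it directly. Proposition 2 supplies the connection.

PROOF OF PROPOSITION 4(a). Let $G$ be the closure of $\mathbb R\omega$, and let $\Psi=\Psi_3\Psi_2\Psi_1\Psi_0$. For a point at stage 0, put

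$$\phi^{\rm I}=a_0u_0+a_2u_2-\tfrac12,\qquad\phi^{\rm II}=a_1u_1+a_3u_3-\tfrac12.$$

By Lemma 2, both functions are orthogonal to all bounded $\Psi$-invariant functions. The mean ergodic theorem shows that

$$Z_k=\Big|\frac1k\sum_{j<k}\phi^{\rm I}\circ\Psi^j\Big|+\Big|\frac1k\sum_{j<k}\phi^{\rm II}\circ\Psi^j\Big|$$

satisfies $\int_\Omega Z_k\to0$. Each $Z_k$ is bounded, and it is continuous outside a null set.

First let $(x_0,y_0)$ be uniform on $Q$. The runs $4s$, $s\ge1$, start in the strip $-q<x\le0$, $y\le0$. There the coordinates $u=-x/q$ and $H=-px-qy$ have area element $du\,dH$. Also $H_{4t}\le2t+C$ uniformly on $Q$. By (3.4) and the Kronecker–Weyl equidistribution theorem,

$$E\sum_{s=1}^tZ_k(z_{4s})\le\int_0^{2t+C}\!\!\int_0^1Z_k(h\omega,u)\,du\,dh=2t\int_\Omega Z_k+o(t).$$

Averaging over blocks of $k$ consecutive cycles gives

$$|W^{\rm I}_t-t/2|+|W^{\rm II}_t-t/2|\le\sum_{s=1}^tZ_k(z_{4s})+Ck.$$

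Divide by $t$, let $t\to\infty$, and then let $k\to\infty$. This proves (3.6) in $L^1(Q)$.

Starting $m$ plays later changes each $W_t$ by a bounded amount. So (3.6) holds in measure on each set $\Phi^m(Q)$. These sets partition the plane, and the assertion follows for every absolutely continuous distribution. ∎

PROOF OF PROPOSITION 4(b). Let $\operatorname{Dev}(p,q)$ be the supremum over all initial points of

$$\limsup_{t\to\infty}\big(|W_t^{\rm I}/t-\tfrac12|+|W_t^{\rm II}/t-\tfrac12|\big).$$

Let $\mathcal I$ be the residual set of pairs for which $1,p,q,pq$ are linearly independent over $\mathbb Q$. We claim that $\operatorname{Dev}(p_j,q_j)\to0$ whenever points $(p_j,q_j)\in\mathcal I$ converge to a rational point $(p,q)\in(0,1)^2$.

The claim suffices. It shows that for each $k$ some open set $O_k$ contains all rational points and has $\operatorname{Dev}<1/k$ on $O_k\cap\mathcal I$. Then $\operatorname{Dev}=0$ on the residual set $\mathcal I\cap\bigcap_kO_k$.

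Suppose that the claim fails. For each $j$ in a subsequence, choose an initial point and a sequence of times at which the deviation exceeds a fixed $\varepsilon>0$. Along these times, take a weak limit of the empirical distributions of $(z_{4s},\dots,z_{4s+4})$ in the compact space $(\mathbb T^4\times[0,1])^5$. Then take a weak limit in $j$.

We obtain random points $z_n=(\theta_n,u_n)$, $0\le n\le4$, such that $z_0$ and $z_4$ have the same law. With the parameters of the rational game, they satisfy almost surely

$$u_{n+1}\equiv u_n-\theta_n(n),\qquad\theta_{n+1}=\theta_n+a_{n+1}u_{n+1}\omega.\tag{3.15}$$

Moreover,

$$|E(a_0u_0+a_2u_2)-\tfrac12|+|E(a_1u_1+a_3u_3)-\tfrac12|\ge\varepsilon.\tag{3.16}$$

We show that $z_0$ has a bounded density.

First let $f\ge0$ be continuous on $\mathbb T^4$ and invariant along $\omega$. Write $\omega^{(j)}$ for the frequency vector of game $j$. The functions $f_j(\theta)=\max_{|s|\le1}f(\theta+s\omega^{(j)})$ converge uniformly to $f$. By (3.2), a unit interval contains at most eight of the values $H_{4s}$. So, in game $j$,

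$$\sum_{s=1}^tf(H_{4s}\omega^{(j)})\le8\int_0^{2t+O(1)}f_j(h\omega^{(j)})\,dh=16t\int_{\mathbb T^4} f_j+o(t),$$

because $\mathbb R\omega^{(j)}$ is dense in $\mathbb T^4$. Passing to the limits gives

$$Ef(\theta_0)\le16\int_{\mathbb T^4}f.\tag{3.17}$$

Next write $B=B_3B_2B_1B_0=I+N$, a rational matrix, and let $P$ be the rational plane $\mathbb R\omega\times\mathbb R$. Each $B_r$ is the identity modulo $P$, so $N\mathbb R^5\subset P$. As $w$ varies, the vectors $\xi_0$ span $P$. By (3.7), $N\xi_0=0$ and $N\eta_0=-\xi_0/\Pi$. Thus $NP=0$ and $N\mathbb R^5=P$.

Lifted to $\mathbb R^5$, step $n$ of (3.15) applies $B_n$ and adds an integer multiple of $(a_{n+1}\omega,1)$. Hence $z_4\equiv Bz_0$ modulo a fixed lattice $\Gamma_0$ with $\mathbb Z^5\subset\Gamma_0\subset\mathbb Q^5$. The lattice $\Gamma=\Gamma_0+N\Gamma_0$ is preserved by $B$. The law $\lambda$ of $z_0$ on $\mathbb R^5/\Gamma$ is therefore $B$-invariant.

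Let $\mathbf m$ be a linear form that is integral on $\Gamma$ and does not vanish on $P$. Invariance gives $\hat\lambda(\mathbf m)=\hat\lambda(\mathbf m+k\,\mathbf mN)$ for all $k\ge0$. Averaging over $k$, we obtain

$$|\hat\lambda(\mathbf m)|\le\lambda\{z:\mathbf m(Nz)\in\mathbb Z\}.$$

The form $\mathbf mN$ is nonzero and vanishes on $P$. So this set is closed, $P$-invariant and Haar-null, and by (3.17) it is $\lambda$-null. It follows that $\lambda$ is invariant under translations in $P$. Applying (3.17) to averages along $P$ now bounds $\lambda$ by 16 times Haar measure. Since $\Gamma/\mathbb Z^5$ is finite, $z_0$ has a bounded density on $\mathbb T^5$.

By induction on $n$, we have $0<u_n<1$ and $z_{n+1}=\Psi_nz_n$ almost surely. The densities of $z_0,\dots,z_3$ thus form an invariant family with $G=\mathbb T^4$. Lemma 2 contradicts (3.16). ∎

## 4. Illustrative Examples

EXAMPLE 1. Industry (1) of [6, Example 1] has $p=1/2$ and $q=6/7$. The priors used there give $(x_0,y_0)=(-1/7,-1/2)$ and $i_t'=t^2+t$, so that $g=6/7$.

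Now lower the entrant's prior mean from $4/5$ to $22/35$, which makes $x_0=-4/7$. For a positive integer $k$, direct calculation shows that two successive cycles act as

$$\Big(-\frac47,-\frac k2\Big)\to\Big(-\frac57,-\frac{k+3}2\Big)\to\Big(-\frac47,-\frac{k+6}2\Big).$$

Their run lengths are $(k+1,\,6k+11,\,6k+12,\,k+3)$ and $(k+4,\,6k+30,\,6k+31,\,k+6)$. Hence $i_t'=(3t^2+t)/2$ and $g=9/7$.

Both histories are unchanged if $x_0$ and $y_0$ are lowered slightly, so each occurs on a set of positive area. Proposition 4(a) therefore cannot be extended to all rational games. If $K=6$ is replaced by any irrational number, however close, then $i_t'/t^2\to(K+1)/K$ in probability whenever the initial beliefs have a density.

EXAMPLE 2. In [6, Example 3], Player I has utility $e^{0.0313x}$ and $p=1/2$. With $\lambda=e^{0.313}$, the exact payoff ratio is

$$K=\frac{\lambda^8-\lambda^2}{\lambda^4-\lambda^3}\approx11.02.$$

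It is rounded there to 11, which leads to $i_t'/t^2\to1$. But $\lambda$ is transcendental, so $K$ is irrational and Corollary 4.1 applies. When the initial beliefs have a density, the limit in probability is $(K+1)/K\approx1.09$. A rounding error of about 0.2 percent thus changes the long-run count by about 9 percent.

EXAMPLE 3. Let $p=1/(b+1)$ and $q=1/(c+1)$. Take positive integers $b,c,\alpha,\beta,\mu$ with $\alpha\le c$, $\beta\le b$ and

$$(b+1)\alpha+(c+1)\beta=\mu bc.$$

For a large integer $k$, put $i=bck-c\beta-\alpha$ and start at $(0,-p(i-1))$. The first four runs have lengths $i$, $bk-\beta$, $k$ and $ck+\alpha$. They end at a point of the same form with $k+\mu$ in place of $k$. Hence $g=\mu\bar p\bar q$.

The choice $(c,\alpha,\beta,\mu)=(2b,1,b-1,1)$, with $b\ge2$, gives $g=A^*$. The choice $(b,\alpha,\beta,\mu)=(c+2,c,c,2)$ gives $g\to2$ as $c\to\infty$. So the lower constant in Proposition 1 is attained in infinitely many games, and the upper constant cannot be lowered.

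## 5. Summary

We have examined how fast the cycles of two Bayesian competitors lengthen in Class (iii) games. The cumulative counts always grow quadratically. They are quadratic polynomials plus periodic terms exactly when the equilibrium is rational, and in that case the priors can affect the leading term permanently.

Outside a countable set of equilibria, and for initial beliefs with a density, the leading term is determined in probability by the equilibrium alone. Each player's regret then has an explicit square-root asymptotic. For a residual set of equilibria the same conclusions hold for all priors.

Two questions remain open. First, when $p$ and $q$ are both irrational and lie in one quadratic field, we have the bounds of Proposition 1 and the exact average of Proposition 2, but no limit theorem. Second, we have not shown that the convergence in Proposition 4(a) is almost sure, and the proof gives no rate for it.
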